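\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\tO}{\widetilde O}
\newcommand{\sgn}{\operatorname{sign}}
\title{\Large The cost of releasing the smoothing path of\\ median regression with differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:}
The finite smoothing method for median regression replaces the absolute value by Huber's function and lets the threshold $\gamma$ decrease. Its private version fixes one threshold. We ask how accurately the slopes can be published for all thresholds at once. We consider worst-case datasets of $n$ bounded records with $d$ covariates and a fixed ridge penalty $\lambda$, and we put $N=n\epsilon$ with $\epsilon\le1$. If $d\ge\log N$ and $\gamma_0\le1/\lambda$, the minimax uniform error on $[\gamma_0,2\gamma_0]$ is
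\[
N^{-1}\max\big\{1,\ \min\{(N^2\gamma_0)^{1/7},\,N^{1/6},\,\gamma_0^{-1/4}\}\big\},
\]
up to a factor polynomial in $d$ and $\log n$. In the same sense the whole path on $[0,1/\lambda]$ costs $N^{-5/6}$, while one point of it costs $N^{-1}$. For fixed $d$, the exponent for the whole path lies between $\frac56+\frac1{9d+15}$ and $\frac56+\frac5{6d}$. The lower bounds hold for $(\epsilon,\delta)$-privacy with $\delta\le\epsilon/100$. The algorithms have $\delta=0$ and are not computationally efficient.

\noindent\textbf{keywords}: median regression, differential privacy, finite smoothing, lower bound

\section{Introduction}
A robust regression fit depends on the threshold that separates small residuals from large ones, and an analyst often wants to see how the fit changes with it. Chen, Miao and Tang \cite{CMT} adapted the finite smoothing method of \cite{MN} to differential privacy. The original method passes through decreasing thresholds, but the private version fixes one in advance. This paper studies how much accuracy must be given up to remove that restriction.

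As in \cite{CMT}, a dataset $D$ has $n$ records $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ with $\|X_i\|_1\le1$ and $|Y_i|\le B$. Write $\omega=(\mu,\beta)$, $Z_i=(1,X_i)$ and $r_i(\omega)=Z_i\omega-Y_i$. Huber's function $\rho_\gamma(r)$ equals $r^2/(2\gamma)$ for $|r|\le\gamma$ and $|r|-\gamma/2$ otherwise, and $\rho_0(r)=|r|$. The objective is
\begin{equation}\label{obj}
L_\gamma(\omega)=F_\gamma(\omega)+\frac\lambda2\beta^{\mathrm T}\beta+\frac\kappa2\mu^2,
\qquad F_\gamma(\omega)=\frac1n\sum_{i=1}^n\rho_\gamma(r_i(\omega)).
\end{equation}
Here $\lambda,B>0$ are fixed and $\kappa\in[0,2]$ is arbitrary. The value $\kappa=0$ gives the smoothed objective of \cite{CMT}, and $\kappa=2/\sqrt n$ gives the target of their first accuracy theorem. The slope $\beta_\gamma(D)$ of a minimizer is unique. The intercept need not be, so we measure the error of the slope. For a set $\Gamma$ of thresholds let
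\[
R_\delta(\Gamma)=\inf_{\hat\beta}\ \sup_D\ \mathbb E\sup_{\gamma\in\Gamma}\|\hat\beta(\gamma)-\beta_\gamma(D)\|_1,
\]
where the infimum is over $(\epsilon,\delta)$-differentially private algorithms that output a function on $\Gamma$. Throughout, $0<\epsilon\le1$, $0\le\delta\le\epsilon/100$, $N=n\epsilon\ge2$ and $0<\gamma_0\le1/\lambda$. Put
\begin{equation}\label{M}
M=\max\big\{1,\ \min\{(N^2\gamma_0)^{2/7},\,N^{1/3},\,\gamma_0^{-1/2}\}\big\}.
\end{equation}
Our main result is that
\begin{equation}\label{main}
\frac{c\,M^{1/2-5/(2d)}}{N\log^{5/2}(2M)}\ \le\ R_\delta([\gamma_0,2\gamma_0])\ \le\ C(d\log 2n)^C\,\frac{M^{1/2}}N,
\end{equation}
with constants that depend only on $\lambda$ and $B$. For $d\ge\log N$ the factor $M^{5/(2d)}$ is bounded, and \eqref{main} gives Table \ref{tab}. The cost is not monotone in the amount of smoothing. It is lowest at both ends and highest on a plateau between them.

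\begin{table}[htbp]
\centering
\caption{Minimax error on $[\gamma_0,2\gamma_0]$ for $\lambda=1$ and $d\ge\log N$, up to factors polynomial in $d$ and $\log n$}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\gamma_0$ & $(0,N^{-2}]$ & $[N^{-2},N^{-5/6}]$ & $[N^{-5/6},N^{-2/3}]$ & $[N^{-2/3},1]$\\
\midrule
error & $N^{-1}$ & $\gamma_0^{1/7}N^{-5/7}$ & $N^{-5/6}$ & $\gamma_0^{-1/4}N^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

Private Huber-type regression at a single threshold is studied in \cite{AM,CYZZ}, and private selection \cite{LT} can return one good tuning value. These methods do not release a path. Output perturbation \cite{CMS} on a grid of thresholds gives error about $N^{-1/2}$ for the whole path, or $N^{-2/3}$ with advanced composition when $\delta>0$. The recent general algorithms for pure private query release \cite{Fit,Zou} also have rate $N^{-1/2}$. We know of no earlier upper bound better than these, and no earlier lower bound beyond $1/N$. We do not use the privacy theorems of \cite{CMT}.

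Our lower bound ends with a reconstruction attack of the kind developed in \cite{DN,DY}, and applied to halfspace counts in \cite{MuN}. The closest earlier attack is \cite{KRS}, which uses M-estimators fitted to many different sets of covariates. Here there is one regression and one scalar parameter, and the main task is to make that parameter ask many different queries. Regularization paths with very many turns were constructed, without privacy, in \cite{MY}.

\section{Backgrounds and definitions}
Two datasets of size $n$ are neighbors if they differ in one record.

\begin{definition}
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)+\delta$ for all neighbors $D,D'$ and all events $S$.
\end{definition}

We use three facts from \cite{DR}. Post-processing preserves privacy. Privacy parameters add under adaptive composition. If a score changes by at most $1$ between neighbors, then drawing a candidate with probability proportional to $\exp(-\epsilon\cdot\text{score}/2)$ is $(\epsilon,0)$-private.

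\begin{lemma}\label{guess}
Let $D_+$ and $D_-$ differ in at most $2/\epsilon$ records, and let $\xi$ be a uniform sign. Every $(\epsilon,\delta)$-private guess of $\xi$ from $D_\xi$ is wrong with probability at least $1/10$.
\end{lemma}
\begin{proof}
Apply the definition along a chain of neighbors. The two error probabilities satisfy $1-p_\pm\le e^2p_\mp+\delta(e^2-1)/\epsilon$. Hence their mean is at least $0.93/(1+e^2)>1/10$.
\end{proof}

Multiplying $Y$, $\gamma$ and $\omega$ by $\lambda$ reduces \eqref{obj} to the case $\lambda=1$, with $\kappa/\lambda$ in place of $\kappa$. It changes $M$ by a bounded factor. \emph{From now on $\lambda=1$, $\gamma_0\le1$ and $\kappa\ge0$ is bounded by a constant.} The norm $\|\cdot\|$ is Euclidean, and $\tO(A)$ denotes a quantity at most $C(d\log2n)^CA$. A bar denotes the average over the $n$ records.

For $\gamma>0$ let $\psi_\gamma=\rho_\gamma'$, so that $\psi_\gamma(r)$ is $r/\gamma$ clipped to $[-1,1]$. Since the intercept may be unpenalized, it is useful to relax its estimating equation.

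\begin{definition}
A point $\omega$ is a $b$-solution at $\gamma$ if $\nabla L_\gamma(\omega)=(b,0)$. With $\psi_i=\psi_\gamma(r_i(\omega))$, this says that $\overline\psi+\kappa\mu=b$ and $\beta=-\overline{\psi X}$.
\end{definition}

Every $b$-solution has $\|\beta\|_1\le1$. The $0$-solutions are the minimizers of $L_\gamma$. They have $|\mu|\le B+1$, since otherwise all residuals would have the sign of $\mu$.

\begin{lemma}\label{stab}
(i) If $\omega$ is a $b$-solution and $\omega'$ is a $b'$-solution at the same $\gamma$, then $(b'-b)(\mu'-\mu)\ge0$ and $\|\beta'-\beta\|\le|b'-b|$.

(ii) If $\gamma,\gamma'\in[\gamma_0,2\gamma_0]$ and $\omega$ is a $b$-solution at $\gamma$, then there is a $b$-solution $\omega'$ at $\gamma'$ with $\|\omega'-\omega\|\le2|\gamma'-\gamma|/\sqrt{\gamma_0}$.
\end{lemma}
\begin{proof}
Let $\Delta$ denote a primed quantity minus the unprimed one.

(i) Convexity gives $\Delta b\,\Delta\mu\ge\|\Delta\beta\|^2$. This proves the first claim, and the second when $|\Delta\mu|\le\|\Delta\beta\|$. Otherwise we may assume $\Delta\mu>\|\Delta\beta\|$. Then every residual increases, so $\Delta\psi_i\ge0$ for all $i$ and $\|\Delta\beta\|\le\overline{\Delta\psi}\le\Delta b$.

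(ii) We have $\psi_{\gamma'}(r-|\Delta\gamma|)\le\psi_\gamma(r)\le\psi_{\gamma'}(r+|\Delta\gamma|)$. So for every $\beta'$, the equation $\partial_\mu L_{\gamma'}(\mu',\beta')=b$ has a root with $|\Delta\mu|\le\|\Delta\beta\|+|\Delta\gamma|$. The minimum of $L_{\gamma'}(\mu',\beta')-b\mu'$ over $\mu'$ is therefore finite, and it is strongly convex in $\beta'$. Minimizing it gives a $b$-solution with this bound on $\Delta\mu$.

The number $r_i-\gamma\psi_i$ lies in the normal cone of $[-1,1]$ at $\psi_i$. By monotonicity of normal cones,
\[
\Delta\psi_i\,\Delta r_i\ge\gamma'(\Delta\psi_i)^2+\psi_i\,\Delta\psi_i\,\Delta\gamma\ge-\frac{(\Delta\gamma)^2}{4\gamma_0}.
\]
Subtracting the two estimating equations and multiplying by $\Delta\omega$ gives $\overline{\Delta\psi\,\Delta r}+\|\Delta\beta\|^2+\kappa(\Delta\mu)^2=0$. Thus $\|\Delta\beta\|\le|\Delta\gamma|/(2\sqrt{\gamma_0})$. Finally $\|\Delta\omega\|\le2\|\Delta\beta\|+|\Delta\gamma|$ and $\gamma_0\le1$.
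\end{proof}

\section{Lower bound}
The hard dataset has three groups of records. The first makes one coefficient move with $\gamma$, like a clock. The second forces other coefficients to display the digits of the clock reading. The third holds secret signs. The digits determine on which side of the fit each secret record lies, and a last coefficient shows the resulting signed sum of the secrets.

We first choose the secret records. Let $T\ge2$ and $q\ge1$ be integers, put $m=T^q$, and list $\{0,\dots,T-1\}^q$ as $v(0),\dots,v(m-1)$. A \emph{threshold vector} is a vector $(\sgn(a\cdot v(l)-t))_{0\le l<m}$, where $a\in\{0,\dots,T-1\}^q$, $t\in\mathbb Z+\frac12$ and $|t|\le qT^2$.

\begin{lemma}\label{matrix}
Let $k=\lfloor m/2\rfloor$. There is an $m\times k$ matrix $A$ of rank $k$ whose columns are threshold vectors, and which has at most $k/100$ singular values below $\sqrt m/(60qT)$.
\end{lemma}
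\begin{proof}
Let $V\subset\mathbb R^m$ be a subspace of dimension at most $m/2$. The $m$ characters $\chi_a(l)=\exp(2\pi\mathrm i\,a\cdot v(l)/T)$ are orthogonal with norm $\sqrt m$. Hence one of them has distance at least $\sqrt{m/2}$ from the complex span of $V$.

As a function of the integer $a\cdot v\in[0,q(T-1)^2]$, this character has increments of modulus at most $2\pi/T$. Summation by parts writes it as a combination of threshold vectors, including the constant one, whose coefficients have total modulus at most $1+\pi qT\le4qT$. So some threshold vector has distance at least $\Delta=\sqrt m/(6qT)$ from $V$.

Choose $k$ threshold vectors that span a parallelepiped of largest volume. By the above the volume is positive. Each column has distance at least $\Delta$ from the span of the others, since otherwise an exchange would increase the volume. The diagonal entries of $(A^{\mathrm T}A)^{-1}$ are the inverse squares of these distances, so its trace is at most $k/\Delta^2$. Therefore at most $k/100$ singular values are below $\Delta/10$.
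\end{proof}

\begin{theorem}\label{param}
There are constants $C_0\ge1$ and $c>0$ such that, if $d\ge q+2$ and $C_0\,mq^2T^2\log m\le M$, then
\[
R_\delta([\gamma_0,2\gamma_0])\ge\frac{c\sqrt m}{qTN}.
\]
\end{theorem}
\begin{proof}
\emph{Parameters.} Put $g=\lfloor1/\epsilon\rfloor$, so that $1/(2N)\le g/n\le1/N$. Put
\[
U=\frac{\sqrt{\gamma_0}}{10},\qquad \sigma=\frac U{10mq},\qquad h=\frac\sigma{2T},\qquad
w=32\gamma_0+\frac{8\sqrt{m\log(200m)}}N .
\]
We claim that for large $C_0$,
\begin{equation}\label{cond}
qTw\le h\qquad\text{and}\qquad \frac{mTw}{Nh}\le\sigma .
\end{equation}
These are equivalent to $200\,mq^2T^2w\le\sqrt{\gamma_0}$ and $2\cdot10^4m^3q^2T^2w\le N\gamma_0$. Since $M>1$, it is at most each of the three terms of the minimum in \eqref{M}. For the first summand of $w$, the two inequalities follow from $M\le\gamma_0^{-1/2}$ and $M^3\le N$, respectively. For the second summand, both follow from $M^{7/2}\le N^2\gamma_0$.

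The second inequality in \eqref{cond} also gives $\sigma\ge2/n$. For large $C_0$ we have in addition $\sqrt{\gamma_0}\le B$ and $m\le N/4$.

\emph{The dataset.} Name the first $q+2$ slopes $u,z_1,\dots,z_q,\zeta$. All other covariates are zero. By a \emph{pair with residual} $X\beta-Y$ we mean the two records $(X,Y)$ and $(-X,-Y)$. Let $(a_i,t_i)$, $1\le i\le k$, describe the columns of the matrix $A$ in Lemma \ref{matrix}. For $\xi\in\{\pm1\}^k$, the dataset $D_\xi$ contains the following records.
\begin{enumerate}
\item There are $\lfloor n/4\rfloor$ pairs with residual $x_0u-\gamma_0$. Here $x_0=3U/(2W)$ and $W=2\lfloor n/4\rfloor/n\in[\frac14,\frac12]$.
\item For each $0\le l<m$, each $j\le q$ and each sign, there are $p=\lceil n\sigma/2\rceil$ pairs with residual
\[
x_1\big(u-u_l\pm(z_j-hv_j(l))\big).
\]
Here $u_l=U+\sigma l$ and $x_1=n\sigma/(4p)\in[\frac14,\frac12]$.
\item For each $i\le k$, there are $g$ pairs with residual $\frac12\big(\xi_i\zeta+w(a_i\cdot z/h-t_i)\big)$.
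\end{enumerate}
The groups have at most $n/2$, $n/25$ and $n/4$ records. The remaining records are $(0,0)$. By \eqref{cond}, all records have $\|X\|_1\le1$ and $|Y|\le\sqrt{\gamma_0}\le B$.

The objective is even and convex in $\mu$, so we may set $\mu=0$. Write $\gamma'=\gamma/x_1$. Since $\rho_\gamma(x_1r)=x_1\rho_{\gamma'}(r)$, the objective becomes
\begin{align*}
\tfrac12\|\beta\|^2&+W\rho_\gamma(x_0u-\gamma_0)+\frac\sigma2\sum_{l,j,\pm}\rho_{\gamma'}\big(u-u_l\pm(z_j-hv_j(l))\big)\\
&+\frac{2g}n\sum_i\rho_\gamma\Big(\tfrac12\big(\xi_i\zeta+w(a_i\cdot z/h-t_i)\big)\Big).
\end{align*}

\emph{The path.} For $0\le l<m$ define
\[
\gamma_l=\frac{Wx_0(\gamma_0-x_0u_l)}{u_l+\sigma q(2l-m+1)}.
\]
The denominator lies in $[0.9U,1.2U]$, while $Wx_0=1.5U$ and $0\le x_0u_l\le0.07\gamma_0$. So $\gamma_l\in[\gamma_0,2\gamma_0]$, and $\gamma_l$ does not depend on $\xi$. Suppose that
\begin{equation}\label{good}
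\|A\xi\|_\infty\le\sqrt{m\log(200m)} .
\end{equation}
We claim that at $\gamma=\gamma_l$ the minimizer is
\begin{equation}\label{sol}
u=u_l,\qquad z_j=hv_j(l)+y_j,\qquad \zeta=-\frac gn(A\xi)_l,
\end{equation}
where
\[
y_j=-\frac{hv_j(l)+f_j}{1+\sigma/\gamma'},\qquad f_j=\frac{gw}{nh}\sum_iA_{li}a_{ij}.
\]
By \eqref{cond}, $|f_j|\le\sigma/2$. Also $0\le hv_j(l)\le\sigma/2$. Hence
\[
|y_j|\le\gamma'\le8\gamma_0\le\frac w4\le\frac h{4qT}.
\]
We compute the gradient at \eqref{sol} group by group.

The first group is in the quadratic part of the loss. It contributes $Wx_0(x_0u_l-\gamma_0)/\gamma_l$ to $\partial_u$.

In the second group, the terms with index $l$ are in the quadratic part. They contribute $0$ to $\partial_u$ and $\sigma y_j/\gamma'$ to $\partial_{z_j}$. For $l'\ne l$ we have $|u_l-u_{l'}|\ge\sigma$ and $|z_j-hv_j(l')|\le\sigma/2$. So all terms with index $l'$ are in the linear part, with the sign of $l-l'$. They contribute $\sigma q\sgn(l-l')$ to $\partial_u$ and cancel in $\partial_{z_j}$.

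In the third group, $|a_i\cdot y|/h\le1/4$, and $|\zeta|\le w/8$ by \eqref{good}. So residual $i$ has sign $A_{li}$ and modulus at least $w/16\ge\gamma_l$. This group contributes $f_j$ to $\partial_{z_j}$ and $\frac gn(A\xi)_l$ to $\partial_\zeta$.

After adding the gradient $\beta$ of the penalty, all partial derivatives vanish. This proves \eqref{sol}.

\emph{Reconstruction.} Let a private algorithm have worst-case expected error $R$, and draw $\xi$ uniformly. By Hoeffding's inequality, \eqref{good} holds with probability at least $0.99$. Put $\hat S_l=-(n/g)\hat\zeta(\gamma_l)$. By \eqref{sol} and Markov's inequality, $\|\hat S-A\xi\|_\infty\le200NR$ with probability at least $0.98$.

Let $P$ project onto the right singular vectors of $A$ with singular value at least $\sqrt m/(60qT)$. Put $\hat\xi=P(A^{\mathrm T}A)^{-1}A^{\mathrm T}\hat S$. On the same event,
\[
\|\hat\xi-P\xi\|\le12000\,qTNR.
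\]
The vector $\sgn\hat\xi$ is wrong in at most $\|\hat\xi-\xi\|^2=\|\hat\xi-P\xi\|^2+\|\xi-P\xi\|^2$ coordinates, and $\mathbb E\|\xi-P\xi\|^2\le k/100$. If $12000\,qTNR\le\sqrt k/10$, the expected number of wrong signs is therefore at most $0.04k$.

Changing $\xi_i$ changes $2g\le2/\epsilon$ records. Lemma \ref{guess}, applied conditionally on the other signs, shows that this expectation is at least $0.1k$. Hence $12000\,qTNR>\sqrt k/10$, and $k\ge m/3$.
\end{proof}

\begin{theorem}\label{lower}
For every $d\ge1$, $R_\delta(\{\gamma_0\})\ge c/N$ and
\[
R_\delta([\gamma_0,2\gamma_0])\ge\frac{c\,M^{1/2-5/(2d)}}{N\log^{5/2}(2M)}.
\]
\end{theorem}
\begin{proof}
For a sign $\xi$, take $g$ pairs with residual $\beta_1-\xi B$ and let all other records be $(0,0)$. The minimizer at $\gamma_0$ has $\beta_1=\xi t$, where $t=\frac{2g}n\psi_{\gamma_0}(B-t)$. Either $t\ge B/2$ or $t\ge\min\{1,B/2\}/N$. Lemma \ref{guess} gives the first claim.

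Next put $\ell=\log_2(2M)$ and $T=\max\{2,\lceil M^{1/d}\rceil\}\le2M^{1/d}$. It suffices to prove the bound $c\sqrt M/((\ell T)^{5/2}N)$. Let $q$ be the largest integer with $C_0\ell^3T^{q+2}\le M$, so that $T^q>M/(C_0\ell^3T^3)$. If $q\le0$, the bound follows from the first claim. If $q\ge1$, then $q+2\le d$, $q\le\ell$ and $\log T^q\le\ell$. Theorem \ref{param} applies and gives the bound.
\end{proof}

\section{Algorithms}
Algorithms 1 and 2 are tools. The first answers averages privately, and the second solves one smoothed problem from inexact gradients. Algorithm 3 releases the path for large thresholds, and Algorithm 4 does so for small ones.

We first round all entries of the records toward zero, to multiples of $n^{-2}$. The function $\beta\mapsto\min_\mu L_\gamma$ is $1$-strongly convex, and it changes by at most $2n^{-2}$ on $\{\|\beta\|_1\le1\}$. So $\beta_\gamma$ moves by at most $2/n$. The records now lie in a finite set $\mathcal X$ with $\log|\mathcal X|=\tO(1)$. For $x=(X,Y)\in\mathcal X$ write $Z=(1,X)$ and $r(x,\omega)=Z\omega-Y$.

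\subsection{Algorithm 1}
Let $\mathcal F$ be a finite family of functions $\mathcal X\to[-1,1]$, and let $S(D)=(n\overline f)_{f\in\mathcal F}$. Fix a failure probability $p\le1/2$. Put $J=\lceil\log_2n\rceil$, $\epsilon'=\epsilon/J$ and $k_0=8\log(J/p)/\epsilon'$.

Let $\mathcal D\subseteq\mathcal X^n$ be a public class of datasets. We call public sets $\mathcal N_k\subset\mathbb R^{\mathcal F}$ \emph{nets of tolerance $t$} if two conditions hold. First, $\log|\mathcal N_k|\le\epsilon'k/8$. Second, whenever $D,D'\in\mathcal D$ differ in at most $k$ records, $S(D)-S(D')$ is within $t$ of $\mathcal N_k$ in the maximum norm.

The algorithm repeats the net mechanism of \cite{BLR}, with a distance score as in \cite{AD}. The nets will come from sampling record replacements, a device also used in \cite{Fit}.

\medskip\noindent\textbf{Algorithm 1:}\\
\textbf{Inputs:} the dataset $D$, a nonempty class $\mathcal D$ and nets of tolerance $t$.\\
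Start from $v=S(D^0)$ for a fixed $D^0\in\mathcal D$. For $j=1,2,\dots$, while $k=n2^{1-j}\ge k_0$, do the following.
\begin{enumerate}
\item Score each $v'\in v+\mathcal N_k$ by the least number of records in which $D$ differs from some $D'\in\mathcal D$ with $\|S(D')-v'\|_\infty\le jt$. The score is $n$ if there is no such $D'$.
\item Draw the new $v$ with probability proportional to $\exp(-\epsilon'\cdot\text{score}/2)$.
\end{enumerate}
\textbf{Output} $v$.

\begin{lemma}\label{chain}
Algorithm 1 is $(\epsilon,0)$-private on all of $\mathcal X^n$. If $D\in\mathcal D$, then $\|v-S(D)\|_\infty\le Jt+2k_0$ with probability at least $1-p$.
\end{lemma}
\begin{proof}
There are at most $J$ rounds, and each score changes by at most $1$ between neighbors. This gives privacy.

Suppose that before round $j$, some $D'\in\mathcal D$ differs from $D$ in at most $k$ records and has $\|S(D')-v\|_\infty\le(j-1)t$. This holds for $j=1$. Then some candidate is within $jt$ of $S(D)$ and has score $0$. The chosen score exceeds $k/2$ with probability at most $|\mathcal N_k|e^{-\epsilon'k/4}\le p/J$. Otherwise the hypothesis holds for $j+1$. At the end $k<k_0$, which gives the bound.
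\end{proof}

Part (a) of the next lemma is of a known type, see \cite{NTZ}. Part (b) is analogous to the relative-error guarantee that \cite{PREM} gives for $\delta>0$. Part (c) uses the discrepancy theorem of \cite{Mat} and the halving argument of \cite{MWW}, in the following form. Suppose that a class of $\pm1$-valued functions induces $O(k^v)$ patterns on any $k$ points, where $v>1$. Then for every $j\ge1$, every finite multiset has a submultiset of at most $j$ points that reproduces the average of each function within $O(j^{-1/2-1/(2v)})$.

\begin{lemma}\label{queries}
Let $\log|\mathcal F|$ and $\log(1/p)$ be $\tO(1)$. There are $(\epsilon,0)$-private algorithms that, with probability at least $1-p$, estimate $\overline f$ for all $f\in\mathcal F$ with the following errors:
\begin{itemize}
\item[(a)] $\tO(|\mathcal F|^{1/2}/N)$;
\item[(b)] $\tO\big((\overline{f^2}/N)^{1/2}+1/N\big)$;
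\item[(c)] $\tO(|\mathcal F|^{(d+1)/(2d+4)}/N)$, with constants depending on $d$, if every $f$ is a convex combination of functions $x\mapsto Z_j\psi_\gamma(r(x,\omega))$, where $Z_j$ is a coordinate of $Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the class of datasets with $n\overline{f^2}\le V$ for all $f\in\mathcal F$. Put $\theta=\epsilon'/(32\log|\mathcal X|)$. Suppose that $D,D'\in\mathcal D$ differ in at most $k$ positions. Keep each such position with probability $\theta$ and give it weight $1/\theta$.

With probability above $1/2$, at most $2\theta k$ positions are kept. Each coordinate of the resulting unbiased estimate of $S(D)-S(D')$ has variance at most $4\min\{V,k\}/\theta$, and its summands are bounded by $2/\theta$. By Bernstein's inequality, with probability at least $1/2$ all coordinates have error
\begin{equation}\label{tol}
\tO\big(\sqrt{\min\{V,k\}/\epsilon}+1/\epsilon\big).
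\end{equation}
So the weighted sums of $\lfloor2\theta k\rfloor$ replacements, trivial ones included, form a net with this tolerance. There are at most $|\mathcal X|^{4\theta k}=e^{\epsilon'k/8}$ of them.

(a) Take $V=n$, so that $\mathcal D=\mathcal X^n$. Put $k_1=8|\mathcal F|\log(4n+1)/\epsilon'$. For $k\ge k_1$, use the integer points of $[-2n,2n]^{\mathcal F}$ as the net. For $k<k_1$, \eqref{tol} is $\tO(|\mathcal F|^{1/2}/\epsilon)$. Apply Lemma \ref{chain} and divide by $n$.

(b) Proceed in stages $V=n,n/2,n/4,\dots$, giving each stage the budget $\epsilon/(J+1)$. Keep a set of active functions, all with $n\overline{f^2}\le V$. Initially all functions are active. Apply Lemma \ref{chain} to the active $f$ and their squares, which is allowed since $f^4\le f^2$. If the class $\mathcal D$ is empty, an earlier stage has failed and we stop.

The estimates have error at most a known number $t_V=\tO(\sqrt{V/\epsilon}+1/\epsilon)$, with $t_V\ge1$. If $t_V>V/8$, then $t_V=\tO(1/\epsilon)$, and we output all estimates and stop. Otherwise, output and deactivate every $f$ whose estimate of $n\overline{f^2}$ exceeds $3V/8$. Such an $f$ has $n\overline{f^2}\ge V/4$, so its error is as claimed. The other functions have $n\overline{f^2}\le V/2$, as the next stage requires.

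(c) We have $\psi_\gamma(r)=\frac1{2\gamma}\int_{-\gamma}^\gamma\sgn(r-t)\,dt$ and $Z_j=\frac12\int_{-1}^1\sgn(Z_j-t)\,dt$. So each $f$ is an average of products of two such signs. These products induce $O(k^{d+2})$ patterns on $k$ records.

Replace the removed records and the added records by reweighted submultisets of size at most $\theta k$. The error is $O(k(\theta k)^{-1/2-1/(2d+4)})$, and there are at most $(n+1)^3|\mathcal X|^{2\theta k}$ possible results. This number is admissible unless $k=\tO(1/\epsilon)$, in which case we use the net $\{0\}$. For $k<k_1$ the tolerance is $\tO(|\mathcal F|^{(d+1)/(2d+4)}/\epsilon)$. Finish as in (a).
\end{proof}

\subsection{Algorithm 2}
To handle the intercept, consider the $1$-strongly convex function
\[
H_{\gamma,\nu}(\omega)=L_\gamma(\omega)+\tfrac12(\mu-\nu)^2.
\]
Its minimizer $\omega(\gamma,\nu)$ is a $b$-solution with $b=b(\gamma,\nu):=\nu-\mu$. Conversely, every $b$-solution equals $\omega(\gamma,\mu+b)$. Since $\Delta\nu=\Delta b+\Delta\mu$, Lemma \ref{stab}(i) shows that $b(\gamma,\nu)$ is nondecreasing in $\nu$, and that $b(\gamma,\nu)$ and $\omega(\gamma,\nu)$ are $1$-Lipschitz in $\nu$. It also shows that the slope of $\omega(\gamma,\nu)$ is within $|b(\gamma,\nu)|$ of $\beta_\gamma$.

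We will need a rule $s:\mathcal X\to[-1,1]$ that predicts the value of $\psi_\gamma$ on every record. Its quality is measured by the Fenchel--Young gap
\begin{equation}\label{gap}
\phi_{\gamma,s}(x,\omega)=\rho_\gamma(r)-sr+\frac\gamma2s^2\ \ge\ \frac\gamma2\big(\psi_\gamma(r)-s\big)^2,
\end{equation}
where $r=r(x,\omega)$ and $s=s(x)$. The two sides differ by $(|r|-\gamma)_+|\psi_\gamma(r)-s|$. Let $\Phi_{\gamma,s}(\omega)$ be the average of $\phi_{\gamma,s}$ over the dataset. We obtain the rule from the center of gravity method, through an accuracy certificate in the sense of \cite{NOR}.

\medskip\noindent\textbf{Algorithm 2:}\\
\textbf{Inputs:} $\gamma$, a center $\omega^0$, a radius $a$, an accuracy $\eta$, and an oracle for $\nabla F_\gamma$ on the ball $\Omega$ with center $\omega^0$ and radius $5a$.
\begin{enumerate}
\item For a given $\nu$, start from $\Omega_1=\Omega$ and repeat the following $\lceil Cd\log2n\rceil$ times. Query the oracle at the centroid $w_k$ of $\Omega_k$, form the estimate $\hat g_k$ of $\nabla H_{\gamma,\nu}(w_k)$, and put $\Omega_{k+1}=\{\omega\in\Omega_k:\hat g_k\cdot(\omega-w_k)\le0\}$.
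\item Choose probability weights $p_k$ that maximize $\min_{\omega\in\Omega}\sum_kp_k\hat g_k\cdot(\omega-w_k)$. Put $\hat\omega=\sum_kp_kw_k$ and $s(x)=\sum_kp_k\psi_\gamma(r(x,w_k))$.
\item Bisect the interval $[\mu^0-2a,\mu^0+2a]$. At the midpoint $\nu$, run steps 1 and 2. Keep the right half if $\nu\le\hat\mu$, and the left half otherwise. Stop when the length is at most $\eta$.
\end{enumerate}
\textbf{Output} the midpoint $\nu$ of the last interval, with its $\hat\omega$ and $s$.

\begin{lemma}\label{solver}
Let $\|\omega^0\|$ and $a$ be bounded by a constant, let $1/n\le\eta\le1$, and let the oracle have error at most $\eta$. Suppose that there is a $b_0$-solution at $\gamma$ within $a$ of $\omega^0$, with $|b_0|\le a$. Then Algorithm 2 makes $\tO(1)$ oracle calls, and its output satisfies
\[
|b(\gamma,\nu)|\le|b_0|+3\eta,\qquad\|\hat\omega-\omega(\gamma,\nu)\|\le2\eta,
\]
\begin{equation}\label{cert}
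\Phi_{\gamma,s}(\omega)\le H_{\gamma,\nu}(\omega)-\min H_{\gamma,\nu}+\eta^2\qquad\text{for all }\omega\in\Omega.
\end{equation}
\end{lemma}
\begin{proof}
The given solution is $\omega(\gamma,\nu_0)$ for some $\nu_0$ in the initial interval. By the Lipschitz property, $\omega(\gamma,\nu)\in\Omega$ for every $\nu$ in that interval. Fix such a $\nu$ and write $H=H_{\gamma,\nu}$.

We first show that $\max_k\hat g_k\cdot(\omega-w_k)\ge-\eta^2/2$ for all $\omega\in\Omega$. This is clear if some $\hat g_k=0$. Otherwise we use Gr\"unbaum's theorem \cite{Gr}: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. With $t=c/n^2$, the set $(1-t)\omega+t\Omega$ has larger volume than the last body, so one of its points was cut off. The vectors $\hat g_k$ and the diameter of $\Omega$ are bounded, so the claim follows for small $c$. By the minimax theorem, $\sum_kp_k\hat g_k\cdot(\omega-w_k)\ge-\eta^2/2$ on $\Omega$.

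The tangent line of $\rho_\gamma$ with slope $s$ is $r\mapsto sr-\gamma s^2/2$, and this expression is concave in $s$. Therefore, for $\omega\in\Omega$,
\begin{align*}
H(\omega)-\Phi_{\gamma,s}(\omega)&\ge\sum_kp_k\Big[H(w_k)+\nabla H(w_k)\cdot(\omega-w_k)+\tfrac12\|\omega-w_k\|^2\Big]\\
&\ge H(\hat\omega)-\eta^2 .
\end{align*}
In the last step the oracle error was absorbed by $y^2/2-\eta y\ge-\eta^2/2$. This proves \eqref{cert}. Taking $\omega=\omega(\gamma,\nu)$ and using $\Phi_{\gamma,s}\ge0$ gives $H(\hat\omega)\le\min H+\eta^2$. Hence $\|\hat\omega-\omega(\gamma,\nu)\|\le2\eta$.

In particular, $\nu-\hat\mu$ is within $2\eta$ of $b(\gamma,\nu)$. So throughout the bisection, $b\le|b_0|+2\eta$ at the left endpoint and $b\ge-|b_0|-2\eta$ at the right endpoint. Initially this holds by monotonicity. The Lipschitz property gives the bound on $|b(\gamma,\nu)|$.
\end{proof}

The next two algorithms read the data only through $\tO(1)$ calls of Lemma \ref{queries}. A bound on the number of calls is fixed in advance and does not depend on $\eta\ge1/n$. We divide $\epsilon$ and a failure probability $1/n$ equally among the calls, which changes only the factors hidden in $\tO$. By composition, \emph{both algorithms are $(\epsilon,0)$-private}.

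The accuracy proofs assume that no call fails. Output slopes are projected onto the unit ball, so a bound on the Euclidean error gives the same $\tO$ bound on the expected $l_1$ error. If the accuracy $\eta$ below exceeds $1$, we output zero, which already meets the claimed bound.

\subsection{Algorithm 3}
When $\gamma_0$ is large, the contribution of a record to the gradient varies slowly along the path. We therefore release increments of the gradient on a binary tree. The nodes of level $j$ are the thresholds $\gamma_0(1+l2^{-j})$, $0\le l<2^j$. The parent of node $l$ is node $\lfloor l/2\rfloor$ of the previous level. Put $a_0=B+2$, and $a_j=4\sqrt{\gamma_0}\,2^{-j}$ for $j\ge1$.

\medskip\noindent\textbf{Algorithm 3:}\\
\textbf{Inputs:} $D$, $\gamma_0$ and an accuracy $\eta\ge1/n$.\\
Process level $0$, and then levels $j=1,2,\dots$ while $a_j\ge4J\eta$.
\begin{enumerate}
\item Run Algorithm 2 in parallel at all nodes of the level, with radius $a_j$. The center is the parent's $\hat\omega$, or $0$ at the root.
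\item Answer each round of oracle calls by one use of Lemma \ref{queries}(a). Estimate the difference between each requested gradient and the parent's gradient, and add the parent's stored estimate. At the root, estimate the gradient directly.
\item With one more round, store an estimate of $\nabla F_\gamma(\hat\omega)$ at each node.
\end{enumerate}
\textbf{Output} for each $\gamma$ the slope $\hat\beta$ of the nearest node of the last level.

\begin{theorem}\label{large}
For a suitable $\eta$, Algorithm 3 shows that $R_0([\gamma_0,2\gamma_0])=\tO(\gamma_0^{-1/4}/N)$.
\end{theorem}
\begin{proof}
Since $\eta\ge1/n$, every processed level has $j\le J$. For $\gamma,\gamma'\ge\gamma_0$ we have
\begin{equation}\label{psi}
|\psi_\gamma(r)-\psi_{\gamma'}(r')|\le(|r-r'|+|\gamma-\gamma'|)/\gamma_0.
\end{equation}
At level $j\ge1$, every query point is within $5a_j$ of the parent's $\hat\omega$. So any record contributes at most
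\[
\min\{2,\ 30\cdot2^{-j}\gamma_0^{-1/2}\}\le8\cdot2^{-j/2}\gamma_0^{-1/4}
\]
to each coordinate of a difference. A round has $(d+1)2^j$ such coordinates. After rescaling, Lemma \ref{queries}(a) estimates them within $\tO(\gamma_0^{-1/4}/N)$. The same bound holds at the root. Errors add along a branch, so a single $\eta=\tO(\gamma_0^{-1/4}/N)$ bounds all oracle errors.

We claim that at level $j$, each $\hat\omega$ is within $2\eta$ of a $b$-solution with $|b|\le3(j+1)\eta$. At the root this is Lemma \ref{solver} with $b_0=0$. For $j\ge1$, the claim for the parent and Lemma \ref{stab}(ii) give a $b_0$-solution within $2\eta+a_j/2\le a_j$ of the center, with $|b_0|\le3j\eta\le a_j$. The centers stay bounded because $\sum_ja_j\le B+6$. Lemma \ref{solver} now proves the claim.

Let $j$ be the last level. By Lemma \ref{stab}(ii), $\beta_\gamma$ is within $a_{j+1}<4J\eta$ of the true slope at the nearest node. By Lemma \ref{stab}(i), the total error is at most $(7J+5)\eta$.
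\end{proof}

\subsection{Algorithm 4}
For small $\gamma_0$ we solve the problem at only $m$ thresholds. Between them we subtract from the loss its linear prediction under the rule $s$. The remainder has a small second moment, so Lemma \ref{queries}(b) estimates it accurately at very many points. This is a control variate, as in \cite{JZ}. Reusing a dual solution at nearby parameters is familiar from approximate path following \cite{GJL}.

Put $\gamma_l=\gamma_0(1+l/m)$ for $0\le l<m$, and $\tau=2\sqrt{\gamma_0}/m$. Let $\Omega$ be the ball with center $0$ and radius $5(B+2)$. Let $\mathcal G$ be an $n^{-2}$-net of $\Omega$ with $\log|\mathcal G|=\tO(1)$. By Lemma \ref{stab}(ii), it suffices to treat $\gamma$ in a grid of mesh $\gamma_0/n$. Assign each such $\gamma$ to an index $l$ with $|\gamma-\gamma_l|\le\gamma_0/m$.

\medskip\noindent\textbf{Algorithm 4:}\\
\textbf{Inputs:} $D$, $\gamma_0$ and an integer $1\le m\le n$.
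\begin{enumerate}
\item Run Algorithm 2 in parallel at all $\gamma_l$, with center $0$ and radius $B+2$, to obtain $\nu_l$ and $s_l$. Then estimate the vectors $\overline{s_lZ}$. Use Lemma \ref{queries}(a) for all these averages, and let $\eta\ge1/N$ bound the Euclidean errors.
\item For every grid value $\gamma$ and all distinct $\omega,\omega'\in\mathcal G$, consider
\[
f(x)=\frac{\phi_{\gamma,s_l}(x,\omega)-\phi_{\gamma,s_l}(x,\omega')}{3\|\omega-\omega'\|}.
\]
Estimate all $\overline f$ by one use of Lemma \ref{queries}(b).
\item For each $\nu$ in a grid of mesh $1/n$ in $[\nu_l-\tau,\nu_l+\tau]$, use these estimates to form an estimate $\hat\Delta(\omega,\omega')$ of $H_{\gamma,\nu}(\omega)-H_{\gamma,\nu}(\omega')$. Let $\hat\omega(\gamma,\nu)\in\mathcal G$ minimize $\max_{\omega'\in\mathcal G}\hat\Delta(\omega,\omega')$.
\end{enumerate}
\textbf{Output} for each $\gamma$ the slope of $\hat\omega(\gamma,\nu)$, where $\nu$ minimizes $|\nu-\hat\mu(\gamma,\nu)|$.

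\medskip
In step 2, $|f|\le1$ because $|\psi_\gamma-s_l|\le2$ and $\|Z\|\le\sqrt2$. Step 3 is post-processing, because the difference to be estimated equals $3\|\omega-\omega'\|\overline f+\overline{s_lZ}\cdot(\omega-\omega')$ plus known quadratic terms.

\begin{lemma}\label{reuse}
Let $\gamma\in[\gamma_0,2\gamma_0]$ satisfy $|\gamma-\gamma_l|\le\gamma_0/m$. Some $\nu\in[\nu_l-\tau,\nu_l+\tau]$ has $|b(\gamma,\nu)|\le3\eta$. For every $\nu$ in this interval, $\omega(\gamma,\nu)\in\Omega$ and
\[
\Phi_{\gamma,s_l}(\omega)\le C\big(E(\omega)+\eta^2+\tau^2\big)\qquad\text{for all }\omega\in\Omega,
\]
where $E=H_{\gamma,\nu}-\min H_{\gamma,\nu}$.
\end{lemma}
\begin{proof}
By Lemma \ref{solver}, $\omega_l=\omega(\gamma_l,\nu_l)$ is a $b$-solution with $|b|\le3\eta$. Lemma \ref{stab}(ii) gives a $b$-solution at $\gamma$ within $\tau$ of it, which proves the first claim. By the Lipschitz property, $\|\omega(\gamma,\nu)-\omega_l\|\le3\tau$ on the whole interval. The estimating equations give $\|\omega(\gamma,\nu)\|\le|\nu|+2$, and $|\nu|\le2(B+2)+2$. So $\omega(\gamma,\nu)\in\Omega$.

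Write $s=s_l$. The function $H_{\gamma,\nu}-\Phi_{\gamma,s}$ depends on $\gamma$ only through $-\gamma\overline{s^2}/2$, and on $\nu$ only through $(\mu-\nu)^2/2$. Combining \eqref{cert} at $(\gamma_l,\nu_l)$ with $\min H_{\gamma,\nu}\le H_{\gamma,\nu}(\omega_l)$ therefore gives
\[
\Phi_{\gamma,s}(\omega)\le E(\omega)+\eta^2+(\nu-\nu_l)(\mu-\mu_l)+I,
\]
where
\[
I=F_\gamma(\omega_l)-F_{\gamma_l}(\omega_l)+\frac{\gamma-\gamma_l}2\,\overline{s^2}
=\frac12\int_{\gamma_l}^{\gamma}\overline{s^2-\psi_t(r(\omega_l))^2}\,dt .
\]
Here we used $\partial_t\rho_t=-\psi_t^2/2$.

By \eqref{gap} and \eqref{cert} at $\omega_l$, the average of $|s-\psi_{\gamma_l}(r(\omega_l))|$ is at most $\eta\sqrt{2/\gamma_0}$. By \eqref{psi}, $|\psi_t-\psi_{\gamma_l}|\le1/m$ in the integral. Hence
\[
I\le\frac{\gamma_0}m\Big(\eta\sqrt{2/\gamma_0}+\frac1m\Big)\le\tau\eta+\tau^2 .
\]
Finally $|\nu-\nu_l|\le\tau$, and strong convexity gives $|\mu-\mu_l|\le\sqrt{2E(\omega)}+3\tau$.
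\end{proof}

\begin{theorem}\label{small}
Uniformly on $[\gamma_0,2\gamma_0]$, Algorithm 4 has error $\tO(\alpha)$, where
\begin{equation}\label{alpha}
\alpha=\eta+\min\Big\{\Big(\frac{\gamma_0}{m^2N}\Big)^{1/3},\ \frac1{m\sqrt N}\Big\}.
\end{equation}
One may take $\eta=\tO(\sqrt m/N)$. For fixed $d$, one may take $\eta=\tO(m^{(d+1)/(2d+4)}/N)$.
\end{theorem}
\begin{proof}
Each round of step 1 asks $(d+1)m$ queries, all of the form required in Lemma \ref{queries}(c). Using part (a) or part (c) gives the two values of $\eta$.

Fix $\gamma,\nu$ and distinct $\omega,\omega'\in\mathcal G$. Put $h=\|\omega-\omega'\|$ and $G=E(\omega)+E(\omega')$. Strong convexity gives $h^2\le4G$.

For one record, let $\phi$ and $\phi'$ be its gaps at $\omega$ and $\omega'$. They are nonnegative, so $f^2\le|f|\le(\phi+\phi')/h$. The gap is also convex in the residual, with derivative $\psi_\gamma-s_l$. So $|f|$ is at most $\frac{\sqrt2}3$ times the larger of the two values of $|\psi_\gamma-s_l|$, and \eqref{gap} gives $f^2\le(\phi+\phi')/\gamma_0$. By Lemma \ref{reuse},
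\[
\overline{f^2}\le\frac{C(G+\eta^2+\tau^2)}{\max\{h,\gamma_0\}} .
\]
Thus, for some $K=\tO(1)$, the error of $\hat\Delta(\omega,\omega')$ is at most
\[
Kh\eta+K\sqrt{\frac{h(G+\eta^2)}N}+\frac{Kh\tau}{\sqrt{N\max\{h,\gamma_0\}}} .
\]

We apply Young's inequality to each term. The first is at most $h^2/32+\tO(\eta^2)$. The second is at most $(G+\eta^2)/8+2K^2h/N\le G/8+h^2/32+\tO(\eta^2)$. The third is at most
\[
\frac{h^2}{32}+\tO\Big(\min\Big\{\Big(\frac{\tau^2}N\Big)^{2/3},\ \frac{\tau^2}{N\gamma_0}\Big\}\Big)\le\frac{h^2}{32}+\tO(\alpha^2).
\]
Since $h^2\le4G$, we obtain
\begin{equation}\label{compare}
\big|\hat\Delta(\omega,\omega')-(E(\omega)-E(\omega'))\big|\le\tfrac12\big(E(\omega)+E(\omega')\big)+\tO(\alpha^2).
\end{equation}
This also holds for $\omega=\omega'$, where $\hat\Delta=0$.

The net point $\omega^\circ$ nearest to $\omega(\gamma,\nu)$ has $E(\omega^\circ)\le Cn^{-2}$. By \eqref{compare}, $\max_{\omega'}\hat\Delta(\omega^\circ,\omega')\le\tO(\alpha^2)$. The choice of $\hat\omega$ then gives $\hat\Delta(\hat\omega,\omega^\circ)\le\tO(\alpha^2)$, and \eqref{compare} gives $E(\hat\omega)=\tO(\alpha^2)$. So $\|\hat\omega(\gamma,\nu)-\omega(\gamma,\nu)\|=\tO(\alpha)$ for every $\nu$ in the grid.

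It follows that $\nu-\hat\mu(\gamma,\nu)$ estimates $b(\gamma,\nu)$ within $\tO(\alpha)$. By Lemma \ref{reuse}, some grid value has $|b(\gamma,\nu)|\le3\eta+1/n$. Hence the selected $\nu$ has $|b(\gamma,\nu)|=\tO(\alpha)$. Lemma \ref{stab}(i) completes the proof.
\end{proof}

\section{Combined results}
We return to a general fixed $\lambda$ and collect the bounds.

\begin{theorem}
Fix $\lambda,B>0$. Let $0\le\kappa\le2$, $0<\epsilon\le1$, $0\le\delta\le\epsilon/100$ and $N=n\epsilon\ge2$.
\begin{itemize}
\item[(i)] For $0<\gamma_0\le1/\lambda$, the bounds \eqref{main} hold, and $c/N\le R_\delta(\{\gamma_0\})\le\tO(1/N)$.
\item[(ii)] For the whole path,
\[
\frac{c\,N^{-5/6-5/(6d)}}{\log^{5/2}(2N)}\le R_\delta([0,1/\lambda])\le\tO(N^{-5/6}).
\]
\item[(iii)] For fixed $d$, $R_\delta([0,1/\lambda])=\tO(N^{-5/6-1/(9d+15)})$, with constants depending on $d$.
\end{itemize}
\end{theorem}
\begin{proof}
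Reduce to $\lambda=1$, and note that $R_\delta\le R_0$.

(i) The lower bounds are Theorem \ref{lower}. For the upper bound in \eqref{main}, run Algorithm 4 with $m=\lceil\min\{(N^2\gamma_0)^{2/7},N^{1/3}\}\rceil$. The minimum in \eqref{alpha} is then at most $\sqrt m/N$, so the error is $\tO(\sqrt m/N)$. The better of this bound and Theorem \ref{large} is $\tO(\sqrt M/N)$. For a single threshold, step 1 of Algorithm 4 with $m=1$ suffices, by Lemmas \ref{solver} and \ref{stab}(i).

(ii) For the lower bound take $\gamma_0=N^{-2/3}/2$, for which $M$ has order $N^{1/3}$. For the upper bound, divide the budget among the intervals $[2^{-j},2^{1-j}]$ with $1\le j\le\lceil2\log_2N\rceil$, and use $M\le N^{1/3}$. The remaining thresholds lie in $[0,N^{-2}]$. There $|L_\gamma-L_{\gamma'}|\le N^{-2}/2$, so strong convexity in $\beta$ gives $\|\beta_\gamma-\beta_{\gamma'}\|\le1/N$. We may therefore extend the output by a constant down to $\gamma=0$.

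(iii) Proceed as in (ii), using Algorithm 4 on every interval with $m=\lceil N^{(d+2)/(3d+5)}\rceil$ and the second value of $\eta$ in Theorem \ref{small}. Then $\eta$ and $1/(m\sqrt N)$ are both $\tO(N^{-5/6-1/(9d+15)})$.
\end{proof}

By (ii), the exponent for the whole path is below $1$ for every fixed $d\ge6$. By (iii), a correction of order $1/d$ in that exponent cannot be removed. We have not determined the exact exponent for fixed $d$ or the best power of $d$ in \eqref{main}, and we do not know whether the upper bounds can be reached in polynomial time.

\begin{thebibliography}{99}
\bibitem{AD} H. Asi and J. C. Duchi. 2020. Near instance-optimality in differential privacy. arXiv:2005.10630.
\bibitem{AM} M. Avella-Medina. 2019. Privacy-preserving parametric inference: a case for robust statistics. arXiv:1911.10167.
\bibitem{BLR} A. Blum, K. Ligett and A. Roth. 2013. A learning theory approach to noninteractive database privacy. Journal of the ACM. 60(2).
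\bibitem{CYZZ} J. Chang, L. Yang, M. Zha and W.-X. Zhou. 2026. Adapting to noise tails in private linear regression. arXiv:2603.07505.
\bibitem{CMS} K. Chaudhuri, C. Monteleoni and A. D. Sarwate. 2011. Differentially private empirical risk minimization. Journal of Machine Learning Research. 12. 1069--1109.
\bibitem{CMT} E Chen, Y. Miao and Y. Tang. 2020. Median regression with differential privacy. arXiv:2006.02983.
\bibitem{DN} I. Dinur and K. Nissim. 2003. Revealing information while preserving privacy. Proceedings of PODS.
\bibitem{DR} C. Dwork and A. Roth. 2014. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science. 9. 211--407.
\bibitem{DY} C. Dwork and S. Yekhanin. 2008. New efficient attacks on statistical disclosure control mechanisms. Proceedings of CRYPTO.
\bibitem{Fit} J. Fitzsimons. 2026. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
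\bibitem{PREM} B. Ghazi, C. Guzm\'an, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and S. Sachdeva. 2025. PREM: privately answering statistical queries with relative error. arXiv:2502.14809.
\bibitem{GJL} J. Giesen, M. Jaggi and S. Laue. 2012. Approximating parameterized convex optimization problems. ACM Transactions on Algorithms. 9(1).
\bibitem{Gr} B. Gr\"unbaum. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics. 10. 1257--1261.
\bibitem{JZ} R. Johnson and T. Zhang. 2013. Accelerating stochastic gradient descent using predictive variance reduction. Proceedings of NIPS.
\bibitem{KRS} S. P. Kasiviswanathan, M. Rudelson and A. Smith. 2013. The power of linear reconstruction attacks. Proceedings of SODA.
\bibitem{LT} J. Liu and K. Talwar. 2019. Private selection from private candidates. Proceedings of STOC.
\bibitem{MN} K. Madsen and H. B. Nielsen. 1993. A finite smoothing algorithm for linear $l_1$ estimation. SIAM Journal on Optimization. 3(2). 223--235.
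\bibitem{MY} J. Mairal and B. Yu. 2012. Complexity analysis of the lasso regularization path. Proceedings of ICML.
\bibitem{Mat} J. Matou\v{s}ek. 1995. Tight upper bounds for the discrepancy of half-spaces. Discrete and Computational Geometry. 13. 593--601.
\bibitem{MWW} J. Matou\v{s}ek, E. Welzl and L. Wernisch. 1993. Discrepancy and approximations for bounded VC-dimension. Combinatorica. 13. 455--466.
\bibitem{MuN} S. Muthukrishnan and A. Nikolov. 2012. Optimal private halfspace counting via discrepancy. Proceedings of STOC.
\bibitem{NOR} A. Nemirovski, S. Onn and U. G. Rothblum. 2010. Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research. 35(1). 52--78.
\bibitem{NTZ} A. Nikolov, K. Talwar and L. Zhang. 2013. The geometry of differential privacy: the sparse and approximate cases. Proceedings of STOC.
\bibitem{Zou} Z. Zou. 2026. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.
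\end{thebibliography}
\end{document}
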